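# The Minimax Risk of Low Rank High Dimensional Multivariate Linear Models with Sparse Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns multivariate linear models whose $p\times q$ coefficient matrix has rank at most $r$ and at most $s$ nonzero entries in each column. Zou, Ke and Zhang (2020) obtained the squared error $r(s+q)\log p/n$ when the sample size $n$ is much larger than $p$. We prove that, for all $p,q,r,s$, the minimax rate is
$$\frac{\sigma^2}{n}\Big\{rs\log\frac{ep}{s}+q(r\wedge s)\log\frac{er}{r\wedge s}\Big\}.$$
It is attained without knowledge of $r$ or $s$, under a sparse eigenvalue condition which allows $p\gg n$. For orthogonal designs and Gaussian errors, we determine the minimax risk up to a factor $1+o(1)$ whenever $r\to\infty$ and $p/s\to\infty$. When $r\le s$ it is $\sigma^2r\max\{q,2s\log(p/s)\}/n$, with a phase transition at $q=2s\log(p/s)$. Finally, when the signal is strong enough, a refitted estimator recovers the support, the rank and a basis of responses, and its error has no logarithmic factor.

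**KEY WORDS**: exact constants, high dimensionality, low rank, minimax risk, multivariate linear models, sparsity.

**SHORT TITLE**: Minimax Risk with Sparse Columns.

# 1 Introduction

When many responses are regressed on many covariates, two kinds of structure are often plausible. Each response may depend on only a few covariates, not necessarily the same ones. The coefficient vectors may also be linear combinations of a few of their number. The $p\times q$ coefficient matrix $A$ then has $s$-sparse columns and a low rank $r$.

Zou, Ke and Zhang (2020), hereafter ZKZ, estimate such a matrix by choosing $r$ basis columns and imposing a weighted lasso penalty on them. Their Theorem 1 provides a local minimiser which selects a valid basis, estimates the zeros in that basis by zero, and satisfies
$$\|\hat A-A\|^2=O_p\{r(s+q)(\log p/n+\gamma_{1n}^2)\},\tag{1.1}$$
where $\gamma_{1n}$ is the largest weight on a nonzero coefficient. The theorem needs a design of full column rank, an identifiability condition, and $rp\log p/n\to0$. Their adaptive weights reduce (1.1) to $r(s+q)\log p/n$ when $rqp^2\log p/n\to0$.

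Sharp rates are known for neighbouring models. For a matrix of rank $r$ with $J$ nonzero rows, the rate is $\{r(J+q)+J\log(ep/J)\}/n$; see She (2017), and also Bunea et al. (2012) and Ma et al. (2014). In our model $J$ can be as large as $rs$. Without the rank constraint, the rate is $qs\log(ep/s)/n$ (Klopp and Tsybakov, 2015).

Other work imposes sparsity on factors, which are orthonormal in Vu and Lei (2013) and bounded in Fornasier et al. (2018). Klopp et al. (2017) consider the identity design and factors with sparse rows. Their rates contain terms like $qs\log(er/s)$, are sharp for factors over a finite alphabet, and lose a logarithm for bounded real factors. None of these results determines the minimax rate in the model of ZKZ.

In this paper we find that rate. For an example of the gain, take $s$ bounded, $q=r^2$ and $\log p\asymp r$. Multiplied by $n$, the rate in (1.1) is at least $r^4$, and the row-sparse and column-by-column rates are both $r^3$. The minimax rate is $r^2\log r$.

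We then find the exact constant. The risk has two sources: a sparse basis must be located, and the other responses must be expressed in it. When $r\gg s$ these two costs add. When $r\le s$ and $r\to\infty$, only the larger one is paid. We also recover the selection properties of ZKZ, with a smaller error and with $p\gg n$ allowed.

Several of our tools are borrowed. Lemma 1 uses the dimension counting idea behind the moment comparison of Latała and Nayar (2019); see also Dartois and McKenna (2026). For Gaussian errors its order of magnitude is known. Zhang and Kileel (2023) give it up to a logarithm, and Lemma A.1 of arXiv:2612.11358 removes the logarithm. Lemma 2 is a two-block version of the argument of Rónyai et al. (2001). Related counts of sparse low rank matrices appear in Golovnev et al. (2016) and Pourmoradnasseri and Theis (2016). Lemma 4 rests on the identity of Guo et al. (2005), and the calibration of the penalty follows Birgé and Massart (2001).

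Section 2 describes the models and Section 3 the estimators. Section 4 states the results and compares them with those of ZKZ. The proofs are in the Appendix.

# 2 The low rank multivariate linear models with sparse columns

We observe
$$Y=XA+E,$$
where $Y$ and $E$ are $n\times q$ and $X$ is a fixed $n\times p$ design. For a random design, the results apply conditionally on $X$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_0$ for the number of nonzero entries. The $\ell$th column of $B$ is $B^\ell$, and $B_{\mathcal D}$ consists of the columns indexed by $\mathcal D$. For $1\le r\le p\wedge q$ and $1\le s\le p$, the parameter space is
$$\Theta(r,s)=\{B\in\mathbb R^{p\times q}:\operatorname{rank}(B)\le r,\ \max_\ell\|B^\ell\|_0\le s\}.$$
No bound is placed on the entries or on any condition number.

Let $\varphi(a,b)=(a\wedge b)\log\{eb/(a\wedge b)\}$, which is nondecreasing in each argument, and put
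$$\Psi(r,s)=r\varphi(s,p)+q\varphi(s,r)=\varphi(rs,rp)+\varphi(qs,qr).$$

# 3 Estimation procedure

The estimators use a tuning parameter $\lambda$, of the order of the error variance, and a preset bound $\bar s\le p$ on the column sparsity. Let $\mathbb S$ be the set of $p\times q$ matrices with $\bar s$-sparse columns.

## 3.1 Estimation method

Set $\psi(0)=0$. For $B\ne0$, define
$$\psi(B)=\min\{\varphi(\|U\|_0,kp)+\varphi(\|B\|_0,kq)\},$$
where the minimum is over $1\le k\le p\wedge q$ and factorisations $B=UV^\top$ in which $U\in\mathbb R^{p\times k}$ has no zero column. Taking $U$ to be a basis among the columns of $B$ shows that
$$\psi(B)\le\Psi(r,s)\quad\text{for all }B\in\Theta(r,s).\tag{3.1}$$

Our estimator $\hat A$ is any element of $\mathbb S$ at which
$$\|Y-XB\|^2+\lambda\psi(B)$$
is within $\lambda$ of its infimum over $\mathbb S$. The tolerance guarantees existence. As $\psi$ takes finitely many values, the search can be restricted to a fixed countable set, so a measurable choice exists.

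## 3.2 Selection of the support, the rank and a basis

Let $\lambda_0=\lambda\log(2pq)$. When selection is also of interest, we proceed as follows.

(1) For each $\ell$, minimise $\|Y^\ell-Xb\|^2+\lambda_0|T|$ over sets $T$ with $|T|\le\bar s$ and vectors $b$ supported in $T$. Let $\tilde S$ be the set of matrix positions selected, and $\tilde s$ the largest number selected in one column.

(2) For $0\le k\le p\wedge q$, let $\tilde A(k)$ minimise $\|Y-XB\|^2$ over matrices of rank at most $k$ supported in $\tilde S$. Denote the minimum by $\mathrm{RSS}(k)$.

(3) Put $\omega_l=\lambda l(\tilde s+q)+\lambda_0$. Let $\tilde r$ be the smallest $k$ such that $\mathrm{RSS}(k)\le\mathrm{RSS}(l)+\omega_l$ for all $l>k$. Set $\tilde A=\tilde A(\tilde r)$.

(4) Let $\tilde V$ be an $\tilde r\times q$ matrix with orthonormal rows whose span contains the rows of $\tilde A$. Draw a set $\tilde{\mathcal D}$ of $\tilde r$ responses, choosing $\mathcal D$ with probability $\det(\tilde V_{\mathcal D})^2$.

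Step (1) is best subset selection, and step (3) is a rule of the type introduced by Lepski (1990). Step (4) is a form of volume sampling (Deshpande et al., 2006). Its probabilities sum to one by the Cauchy–Binet formula.

# 4 Finite sample and asymptotic properties

We use the following conditions. The last is needed only in Theorem 3.

**Condition 1** *For every $n\times q$ matrix $\Delta$, $\mathbb E\exp\langle E,\Delta\rangle\le\exp(\sigma^2\|\Delta\|^2/2)$.*

**Condition 2** *For some $\kappa>0$, $\|Xb\|^2\ge n\kappa\|b\|^2$ whenever $\|b\|_0\le2\bar s$.*

**Condition 3** *The matrix $A$ has rank $r\ge1$, and $\max_\ell\|A^\ell\|_0=s\le\bar s$. Its nonzero entries satisfy $a_{j\ell}^2\ge4\lambda_0/(n\kappa)$. The $r$th singular value $\nu_r$ of $XA$ satisfies $\nu_r^2\ge9\{\lambda r(s+q)+\lambda_0\}$.*

**Remark 1** Condition 1 holds for independent centred sub-Gaussian entries and for centred jointly Gaussian errors. For dependent non-Gaussian components it is stronger than the marginal tail condition of ZKZ. Their design condition implies Condition 2 with $\bar s=p$. For a standard Gaussian design, $n\gtrsim\bar s\log(ep/\bar s)$ is enough, whatever $r$ and $q$ are.

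Our first theorem gives the minimax rate.

**Theorem 1** *(a) Suppose Condition 1 holds and $\lambda\ge160\sigma^2$. For every $X$, every $A$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$\|X(\hat A-A)\|^2\le\inf_{B\in\mathbb S}\{3\|X(B-A)\|^2+4\lambda\psi(B)\}+\lambda(4+x).\tag{4.1}$$

*(b) If in addition $A\in\Theta(r,s)$ with $s\le\bar s$, then $\mathbb E\|X(\hat A-A)\|^2\le6\lambda\Psi(r,s)$. If Condition 2 also holds, then*
$$\mathbb E\|\hat A-A\|^2\le\frac{6\lambda\Psi(r,s)}{n\kappa}.$$

*(c) If the errors are independent $N(0,\sigma^2)$ and $\|X^j\|^2\le n$ for all $j$, then every estimator $\check A$ satisfies*
$$\sup_{A\in\Theta(r,s)}\mathbb E\|\check A-A\|^2\ge\frac{\sigma^2\Psi(r,s)}{128\,n}.$$

Thus the term $rq\log p$ in (1.1) becomes $rq$ when $r\le s$, and $qs\log(er/s)$ when $r>s$. With $\bar s=p$, inequality (4.1) also covers $A=UV^\top$ where only the $r$ columns of $U$ are $s$-sparse, since then $\psi(A)\le rs\log(ep/s)+rq$.

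**Remark 2** Dropping the identifiability assumption, Condition 5 of ZKZ, enlarges the model considerably. Suppose $|\mathcal D|=r=\operatorname{rank}(A)$ and $A_{\mathcal D}$ is rank deficient. An arbitrarily small perturbation of $A_{\mathcal D}$ spans the column space of $A$, so the infimum in their condition is zero. The condition therefore forces every $r$ columns of $A$ to be independent. A nonzero row then has at most $r-1$ zeros, so there are at most $qs/(q-r+1)$ nonzero rows. This is at most $2s$ when $r\le q/2$, whereas $\Theta(r,s)$ allows $\min(rs,p)$.

We turn to the exact constant. Let $\rho(k,s)$ be the minimax squared error for estimating an $s$-sparse $\theta\in\mathbb R^k$ from one $N(\theta,I_k)$ observation. In particular, $\rho(k,s)=k$ for $0\le k\le s$. For a scalar rule $\delta$, let $g_\delta(\mu)=\mathbb E\{\delta(\mu+\zeta)-\mu\}^2$, where $\zeta\sim N(0,1)$, and define
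$$\beta(\eta)=\inf_\delta\{(1-\eta)g_\delta(0)+\eta\sup_\mu g_\delta(\mu)\},\qquad0<\eta\le1.$$
This function is concave and nondecreasing, hence continuous, and $\beta(1)=1$.

We use two classical facts; see Johnstone (2019, Chapter 8), which develops Donoho et al. (1992) and Donoho and Johnstone (1994):
$$\rho(k,s)=\{2+o(1)\}s\log(k/s)\quad\text{if }k/s\to\infty,\tag{4.2}$$
$$\rho(k,s)/k\to\beta(\eta)\quad\text{if }k\to\infty\text{ and }s/k\to\eta\in(0,1].\tag{4.3}$$

**Theorem 2** *Suppose $X^\top X=nI_p$ and the errors are independent $N(0,\sigma^2)$. If $r\to\infty$ and $p/s\to\infty$, then*
$$\inf_{\check A}\sup_{A\in\Theta(r,s)}\mathbb E\|\check A-A\|^2=\{1+o(1)\}\frac{\sigma^2\Lambda}{n},$$
*where*
$$\Lambda=\max_{0\le k\le r}\{(r-k)\rho(p,s)+(q-r+k)\rho(k,s)\}.$$
*In particular, $\Lambda$ may be replaced by*
$$r\max\{q,\ 2s\log(p/s)\}\qquad\text{if }r\le s,\tag{4.4}$$
$$2rs\log(p/s)+2(q-r)s\log(r/s)\qquad\text{if }r/s\to\infty.\tag{4.5}$$

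The only restriction on $q$ is $q\ge r$. The formula describes an asymptotically least favourable submodel: $r-k$ responses choose their covariates freely, and the others choose from a common pool of $k$ covariates. When $r\le s$, the worst pool size jumps from $0$ to $r$ as $q/\{2s\log(p/s)\}$ crosses one.

The last theorem concerns selection. Let $\Psi_0=rs+q(r\wedge s)$.

**Theorem 3** *Suppose Conditions 1–3 hold and $\lambda\ge160\sigma^2$. For every $x>0$, with probability at least $1-(pq)^{-4}-e^{-x}$,*
$$\tilde S=\operatorname{supp}(A),\qquad\tilde r=r,\qquad\|\tilde A-A\|^2\le\frac{64\sigma^2(3\Psi_0+x)}{n\kappa}.$$
*Moreover, the columns of $A_{\tilde{\mathcal D}}$ form a basis of the column space of $A$ with probability at least $1-(pq)^{-4}-192\sigma^2\Psi_0/\nu_r^2$.*

Theorem 3 gives all three conclusions of Theorem 1 of ZKZ for one estimator, with $r$ unknown and no logarithm in the error. For $r\ge2$, their Condition 5 applied to the best rank $r-1$ approximation of $XA$ gives $\nu_r^2\gg\sqrt{nrp\log p}\gg rp\log p$. We need only $\nu_r^2\gg r(s+q)+\log p$.

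Our bound on the nonzero entries takes the place of their condition on the weights. That condition requires the smallest weight $\gamma_{0n}$ on a zero coefficient to satisfy $\gamma_{0n}^2\gg rp\log p/n$. If $\gamma_{1n}\ge\gamma_{0n}$, then (1.1) exceeds the ordinary least squares rate $pq/n$. If $\gamma_{1n}<\gamma_{0n}$, the weights already separate the support from its complement. When the support is given, step (1) and our bound on the entries can both be omitted.

These results concern statistical accuracy. We do not claim that the estimators can be computed in polynomial time. The upper bound in Theorem 2 is not constructive, and that theorem does not cover bounded $r$.

# Appendix: proofs

Write $z(\Delta)=|\langle E,\Delta\rangle|/(\sigma\|\Delta\|)$, with $z(0)=0$. We begin with four lemmas.

**Lemma 1** *Suppose Condition 1 holds. Let $F:\mathbb R^a\to\mathbb R^{n\times q}$ be a polynomial map of degree at most $d$, and let $Z=\sup_wz(F(w))$. Then*
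$$\mathbb E\exp(Z^2/2^{d+2})\le2^{a+2}.$$

*Proof.* Fix $k\ge1$. Expanding in monomials of $w$ gives $\langle E,F(w)\rangle^k=c(w)^\top\xi$. Here $c(w)$ is deterministic, and $\xi$ is a random vector, not depending on $w$, of dimension $\binom{a+dk}{a}\le2^{a+dk}$.

Let $\Sigma=\mathbb E\xi\xi^\top$, with pseudoinverse $\Sigma^+$. Almost surely $\xi$ lies in the range of $\Sigma$. Then, for all $w$ simultaneously,
$$\langle E,F(w)\rangle^{2k}\le\{c(w)^\top\Sigma c(w)\}\,\xi^\top\Sigma^+\xi.$$
Condition 1 gives $\Pr\{z(\Delta)>t\}\le2e^{-t^2/2}$ for fixed $\Delta$, so
$$c(w)^\top\Sigma c(w)=\mathbb E\langle E,F(w)\rangle^{2k}\le2^{k+1}k!\,\sigma^{2k}\|F(w)\|^{2k}.$$
Since $\mathbb E\xi^\top\Sigma^+\xi=\operatorname{rank}(\Sigma)$, we obtain $\mathbb EZ^{2k}\le2^{a+1}2^{(d+1)k}k!$. Summing the exponential series proves the lemma. □

**Lemma 2** *Let $F(u,v)$ be a matrix-valued bilinear map on $\mathbb R^a\times\mathbb R^b$. The values of $F$ have at most $\binom{a+t}{t}\binom{b+t}{t}$ distinct supports of size at most $t$.*

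*Proof.* For each such support $S$, choose a point $w_S$ at which it occurs. Let $f_S$ be the product of the entries of $F$ indexed by $S$. Then $f_S(w_{S'})\ne0$ exactly when $S\subseteq S'$.

Suppose $\sum c_Sf_S=0$ with some coefficient nonzero. Take $S'$ minimal under inclusion subject to $c_{S'}\ne0$. Evaluation at $w_{S'}$ gives a contradiction, so the $f_S$ are linearly independent. They have degree at most $t$ in $u$ and at most $t$ in $v$, and the space of such polynomials has the stated dimension. □

The next lemma justifies the penalty.

**Lemma 3** *Under Condition 1, the variable $\Xi=\sup_B\{z(XB-XA)^2/16-5\psi(B)\}$ is nonnegative and satisfies $\mathbb Ee^\Xi\le e^2$.*

*Proof.* The choice $B=0$ shows that $\Xi\ge0$. By Lemma 1 with $a=0$, it contributes at most $4$ to $\mathbb Ee^\Xi$.

Fix integers with $1\le k\le m\le kp$ and $1\le t\le kq$. Let $\mathcal B$ consist of the matrices $B=UV^\top$ with $U\in\mathbb R^{p\times k}$, $\|U\|_0=m$ and $\|B\|_0\wedge kq=t$. Put $\alpha_1=\varphi(m,kp)\ge m$ and $\alpha_2=\varphi(t,kq)\ge t$. There are at most $e^{\alpha_1}$ supports for $U$. We claim that
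$$\mathbb E\sup_{B\in\mathcal B}\exp\{z(XB-XA)^2/16\}\le4e^{4(\alpha_1+\alpha_2)}.\tag{A.1}$$

Suppose $t=kq$. For each support of $U$, the matrix $XUV^\top-XA$ is quadratic in $m+t$ variables. Lemma 1 bounds the left side of (A.1) by $e^{\alpha_1}2^{m+t+2}$.

Suppose $t<kq$. For each support of $U$, Lemma 2 bounds the number of supports of $B$ by
$$\binom{m+t}{t}\binom{kq+t}{t}\le2^{m+t}(2ekq/t)^t=2^{m+2t}e^{\alpha_2}.$$
On each of them, $XB-XA$ is affine in $t$ variables. By Lemma 1, the left side of (A.1) is at most $e^{\alpha_1+\alpha_2}2^{m+3t+2}$. This proves (A.1) in both cases.

Every $B\ne0$ belongs to some $\mathcal B$ with $\psi(B)=\alpha_1+\alpha_2$. There are at most $m$ values of $k$ for each $m$, so
$$\mathbb Ee^\Xi\le4+4\sum_{m,t\ge1}me^{-m-t}=4+\frac{4e}{(e-1)^3}<e^2.\qquad\square$$

For a subset $K$ of a Euclidean space, let $R(K)$ be the minimax squared error for estimating $\theta\in K$ from $\theta+G$, where $G$ is standard Gaussian. A cone is a set invariant under positive scaling; it need not be convex.

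**Lemma 4** *(a) $R(K\times K')=R(K)+R(K')$.*

*(b) If $K$ lies in the image of a polynomial map of degree at most four in $a\ge1$ variables, then $R(K)\le Ca$ for an absolute constant $C$.*

*(c) If $K_1,\dots,K_M$ are cones with $R(K_j)\le R_0$, then*
$$R\Big(\bigcup_jK_j\Big)\le\big(\sqrt{R_0}+\sqrt{2\log M}\big)^2.$$

*Proof.* Recall that $R(K)$ is the supremum of the Bayes risks of finitely supported priors on $K$. For finite $K$ this is the usual minimax theorem. In general, fix $\theta_0\in K$. The estimators in $L^2(P_{\theta_0})$ with risk at most $c$ at $\theta$ form a closed convex set, which is bounded for $\theta=\theta_0$. Weak compactness therefore reduces the claim to finite subsets of $K$.

Part (a) follows by estimating the two components separately, and by using product priors.

For (b), minimise the residual sum of squares over $K$ to within $1$. The error $\Delta$ satisfies $\|\Delta\|^2\le2Z\|\Delta\|+1$, where $Z$ is the supremum in Lemma 1 for the polynomial map minus $\theta$. Hence $\|\Delta\|^2\le4Z^2+2$, and Lemma 1 with Jensen's inequality gives the bound.

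For (c), let $\theta$ have a finitely supported prior on the union, and let $J$ be the first index with $\theta\in K_J$. Put $Y_t=\sqrt t\,\theta+G$ and $b(t)=\mathbb E\|\theta-\mathbb E(\theta\mid Y_t)\|^2$. The function $b$ is nonincreasing. By Guo et al. (2005, Theorem 2), the mutual information satisfies $dI(\theta;Y_t)/dt=b(t)/2$.

The same identity holds conditionally on $J$. By scaling, the conditional Bayes risk is at most $R_0/t$. Also
$$I(\theta;Y_t)=I(J;Y_t)+I(\theta;Y_t\mid J),\qquad0\le I(J;Y_t)\le\log M.$$
For $0<u<1$, it follows that
$$(1-u)b(1)\le2\{I(\theta;Y_1)-I(\theta;Y_u)\}\le2\log M+R_0\log(1/u).$$
As $\log(1/u)\le(1-u)/u$, we get $b(1)\le2\log M/(1-u)+R_0/u$. Taking the infimum over $u$ completes the proof. □

**Proof of Theorem 1**

Let $d(B)=\|X(B-A)\|$. By the definition of $\Xi$, for every $B$,
$$2|\langle E,X(B-A)\rangle|\le\tfrac12d(B)^2+2\sigma^2z(XB-XA)^2\le\tfrac12d(B)^2+\lambda\psi(B)+32\sigma^2\Xi.$$
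Expand the squares in
$$\|Y-X\hat A\|^2+\lambda\psi(\hat A)\le\|Y-XB\|^2+\lambda\psi(B)+\lambda,\qquad B\in\mathbb S,$$
and apply the preceding bound to both $\hat A$ and $B$. This gives
$$d(\hat A)^2\le3d(B)^2+4\lambda\psi(B)+2\lambda+128\sigma^2\Xi.$$
Lemma 3 implies $\Pr(\Xi>2+x)\le e^{-x}$ and $\mathbb E\Xi\le2$. Part (a) follows. For (b), take $B=A$ and use (3.1) and $\Psi(r,s)\ge2$. Condition 2 applies because the columns of $\hat A-A$ are $2\bar s$-sparse.

For (c), let $y\ge1$ and consider disjoint blocks of $\lfloor y\rfloor$ matrix positions. Put $M=2\lfloor y\rfloor$ and $h^2=\sigma^2\log M/(2n)$. Independently in each block, place one entry $\pm h$, uniformly among the $M$ possibilities. Set all other entries to zero.

Fix one block and reveal the others. Let $L_i$ be the likelihood ratio of the $i$th possibility against a zero block, and let $\mathbb E_0$ denote expectation under the zero block. Then $\mathbb E_0L_i^2\le\exp(nh^2/\sigma^2)=M^{1/2}$. The probability of identifying the block is at most
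$$M^{-1}\mathbb E_0\max_iL_i\le M^{-1}\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}\le M^{-1/4}\le2^{-1/4}.$$
The possibilities are at least $\sqrt2h$ apart. Also $M\ge\max(2,y)$, so $\log(ey)\le2.45\log M$. The Bayes risk of each block is therefore at least
$$(1-2^{-1/4})h^2/2\ge\sigma^2\log(ey)/(64n).$$

We apply this twice. First, use $s$ blocks in each of the first $r$ columns, with $y=p/s$. Second, use $r\wedge s$ blocks within the first $r$ rows of every column, with $y=r/(r\wedge s)$. Both priors are supported on $\Theta(r,s)$. Averaging the two lower bounds proves (c). □

**Proof of Theorem 2**

The statistic $X^\top Y/(\sigma\sqrt n)=\sqrt nA/\sigma+G$ is sufficient, and $\Theta=\Theta(r,s)$ is a cone. The minimax risk is therefore $\sigma^2R(\Theta)/n$.

Let the first $r-k$ columns be arbitrary $s$-sparse vectors, and let the others be $s$-sparse vectors supported in the first $k$ rows. This product set lies in $\Theta$, so Lemma 4(a) gives $R(\Theta)\ge\Lambda$.

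If $r\le s$, the expression maximised in $\Lambda$ is $(r-k)\rho(p,s)+(q-r+k)k$. It is convex in $k$, so its maximum is at an endpoint. Together with (4.2), this gives (4.4).

It remains to prove (4.5) and $R(\Theta)\le\{1+o(1)\}\Lambda$. By passing to subsequences, we may assume that $r/s$ either diverges or is bounded.

*Case 1: $r/s\to\infty$.* Denote the quantity in (4.5) by $\Lambda_1$. Since $p\ge r$, we have $qs=o(\Lambda_1)$. For fixed $\varepsilon\in(0,1)$, taking $k=\lceil\varepsilon r\rceil$ and using (4.2) gives $\Lambda\ge\{1-\varepsilon-o(1)\}\Lambda_1$.

For $A\in\Theta$, choose $r$ columns spanning its column space. For each of them, choose a set of size $s$ containing its support. There are at most $2^q(ep/s)^{rs}$ such choices.

Given a choice, the remaining columns form a product $UV^\top$, where $U$ has $rs$ free entries and $V$ has $r(q-r)$. Lemma 2, with $t=s(q-r)$, bounds the number of their supports by $2^{qs}(2er/s)^{s(q-r)}$. Thus $\Theta$ is covered by $M$ coordinate subspaces of dimension at most $qs$, where
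$$2\log M\le\Lambda_1+8qs.$$
Lemma 4(c), with $R_0=qs$, gives $R(\Theta)\le\{1+o(1)\}\Lambda_1$. Letting $\varepsilon\downarrow0$ settles this case and proves (4.5).

*Case 2: $r\le C_0s$ for a constant $C_0\ge1$.* Put
$$L=s\log(p/s),\qquad N=r(q+L).$$
The choices $k=0$ and $k=r$ show that $\Lambda\ge cN$ for some constant $c>0$.

Fix $\tau\in(0,1)$ and $\varepsilon\in(0,1/C_0)$, and let $m=\lceil s/\varepsilon\rceil$. Eventually $r\le m<p$. Moreover, $m=o(L)$ because $p/s\to\infty$, and $L=o(N)$ because $r\to\infty$. Below, $C$ is absolute and $C_\tau$ depends only on $\tau$ and $C_0$. The $o(N)$ terms are for fixed $\tau$ and $\varepsilon$, and are uniform over the sets considered.

*Step 1: separating the dense rows.* A matrix $A\in\Theta$ has at most $s/\varepsilon$ rows with more than $\varepsilon q$ nonzero entries. Choose a set $T$ of $m$ rows containing them. Let $A_1$ consist of the rows in $T$, and $A_2$ of the others. Put $l=\operatorname{rank}(A_2)$ and $k=r-l$.

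Let the columns of $W\in\mathbb R^{q\times l}$ be $l$ independent rows of $A_2$. Its support $\Omega$ has size at most $\varepsilon ql$. The row space of $A$ is spanned by the columns of $W$ and at most $k$ further vectors. Hence
$$(I-QQ^\top)(A_1-HW^\top)=0\tag{A.2}$$
for some $H\in\mathbb R^{m\times l}$ and some $Q\in\mathbb R^{m\times k}$ with orthonormal columns. If $U$ consists of $l$ independent columns of $A_2$, then also
$$A_2=U\Gamma W^\top\quad\text{for some }\Gamma\in\mathbb R^{l\times l}.\tag{A.3}$$

Fix $(T,l,\Omega)$. Let $K_1$ be the cone of $m\times q$ matrices with $s$-sparse columns which satisfy (A.2) for some $Q$, $H$ and some $W$ supported in $\Omega$. Let $K_2$ be the cone of matrices (A.3) in which $U$ has $s$-sparse columns and $W$ is supported in $\Omega$. Then $\Theta$ is covered by $M$ cones of the form $K_1\times K_2$, with
$$\log M\le m\log(ep/m)+\log(r+1)+\varepsilon qr\log(e/\varepsilon)\le\varepsilon\log(e/\varepsilon)N+o(N).\tag{A.4}$$

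*Step 2: the sparse rows.* Fixing sets of size $s$ which contain the column supports of $U$ expresses $K_2$ as a union of at most $(ep/s)^{ls}$ cones. Each is the image of a cubic map in at most $rs+r^2+\varepsilon qr\le\varepsilon N+o(N)$ variables. Parts (b) and (c) of Lemma 4 give
$$R(K_2)\le2lL+C\sqrt\varepsilon N+o(N).\tag{A.5}$$

*Step 3: a pilot fit for the dense rows.* Suppose we observe $Y_1=A_1+G$, with $A_1\in K_1$. Let $G_1$ be an independent copy of $G$, and form
$$Y'=Y_1-\tau^{-1/2}G_1,\qquad Y''=Y_1+\tau^{1/2}G_1.$$
These are independent observations of $A_1$, with noise variances $v^2=1+1/\tau$ and $1+\tau$. The randomisation can be removed at the end by Jensen's inequality. Write $Y'=A_1+vG'$.

Let $(\hat Q,\hat H,\hat W)$ minimise $\|(I-QQ^\top)(Y'-HW^\top)\|^2$ to within $1$, over $Q$ with $k$ orthonormal columns, all $H$, and $W$ supported in $\Omega$. Put
$$\hat P=\hat Q\hat Q^\top,\qquad\Delta=(I-\hat P)(A_1-\hat H\hat W^\top).$$
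Compare the criterion with its value at a triple satisfying (A.2), whose projection we denote by $P$. Since $\operatorname{tr}\hat P=\operatorname{tr}P$,
$$\|\Delta\|^2\le2v|\langle G',\Delta\rangle|+v^2\operatorname{tr}\{(\hat P-P)(G'G'^\top-qI)\}+1.$$

The matrix $\Delta$ is a value of a fixed polynomial map of degree at most four in at most $mr+\varepsilon qr$ variables. Lemma 1 thus gives $|\langle G',\Delta\rangle|\le Z\|\Delta\|$, with $\mathbb EZ^2\le C(mr+\varepsilon qr)$. The trace is at most $2r\|G'G'^\top-qI\|_{\rm op}$. This operator norm has expectation at most $C(\sqrt{mq}+m)$ (Vershynin, 2018, Theorem 4.6.1). As $m=o(L)$, we conclude that
$$\mathbb E\|\Delta\|^2\le C_\tau\varepsilon N+o(N).\tag{A.6}$$

*Step 4: shrinking the dense rows.* Put $\eta=1\wedge(s/k)\in[1/C_0,1]$, with $\eta=1$ if $k=0$. By continuity of $\beta$ and compactness of this interval, we can choose a rule $\delta$ with
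$$(1-\eta)g_0+\eta g_1\le\beta(\eta)+\tau,\qquad g_0=g_\delta(0),\quad g_1=\sup_\mu g_\delta(\mu),$$
from a finite family depending only on $\tau$ and $C_0$. The risk functions in this family are bounded, and continuous by dominated convergence. Consequently $g_\delta(\mu)\le g_0+\tau+C_\tau\mu^2$ for all $\mu$.

Form $Y^*=\hat PY''+(I-\hat P)\hat H\hat W^\top$. Given $Y'$, its $(j,\ell)$ entry is Gaussian with mean $a_{j\ell}-\Delta_{j\ell}$ and variance $v_j^2=(1+\tau)\hat P_{jj}$. Estimate $a_{j\ell}$ by $v_j\delta(Y^*_{j\ell}/v_j)$, or by $Y^*_{j\ell}$ if $v_j=0$. By the inequality $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$, the conditional risk of this entry is at most
$$(1+\tau)^2\hat P_{jj}\{g_0+\tau+(g_1-g_0)\mathbb I(a_{j\ell}\ne0)\}+C_\tau\Delta_{j\ell}^2.$$

The diagonal entries of $\hat P$ lie in $[0,1]$ and sum to $k$. Their sum over the support of any column of $A_1$ is therefore at most $s\wedge k=\eta k$. Summing over all entries and using (A.6),
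$$R(K_1)\le(1+\tau)^2qk\{\beta(\eta)+2\tau\}+C_\tau\varepsilon N+o(N).\tag{A.7}$$

*Step 5: conclusion.* We have $k\beta(\eta)=\rho(k,s)+o(r)$ uniformly in $k\le r$. Indeed, equality is exact for $k\le s$, and for $k>s$ we may use (4.3) along subsequences, because $s\to\infty$. Also $l\rho(k,s)\le r^2=o(N)$. With (4.2), this yields
$$qk\beta(\eta)+2lL\le\Lambda+o(N).$$
By (A.5), (A.7) and Lemma 4(a), every cone in the cover satisfies
$$R(K_1\times K_2)\le\Lambda+(C\tau+C_\tau\sqrt\varepsilon)N+o(N).$$
Lemma 4(c), (A.4) and $\Lambda\ge cN$ now give
$$\limsup\sqrt{R(\Theta)/\Lambda}\le\{1+(C\tau+C_\tau\sqrt\varepsilon)/c\}^{1/2}+\{2\varepsilon\log(e/\varepsilon)/c\}^{1/2}.$$
Letting $\varepsilon\downarrow0$ and then $\tau\downarrow0$ completes the proof. □

**Proof of Theorem 3**

*Support.* Fix a column $\ell$, with true support $S$. Consider $T\ne S$ with $|T|\le\bar s$, and put $i=|S\setminus T|$ and $j=|T\setminus S|$. Let $P_T$ be the projection onto the span of $X_T$, and let $w=(I-P_T)XA^\ell$. Conditions 2 and 3 give $\|w\|^2\ge4i\lambda_0$.

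Let $Q_T$ be the sum of $P_T-P_{S\cap T}$ and the projection onto $w$. Since $w$ is orthogonal to $X_T$ and vanishes when $i=0$, this is an orthogonal projection of rank at most $i+j$. The criterion of step (1) at $T$ exceeds its value at $S$ by at least
$$\|w\|^2+2\langle w,E^\ell\rangle-\|(P_T-P_{S\cap T})E^\ell\|^2+\lambda_0(j-i).$$
This is at least
$$\tfrac12\|w\|^2-2\|Q_TE^\ell\|^2+\lambda_0(j-i)\ge\lambda_0(i+j)-2\|Q_TE^\ell\|^2.$$
By Lemma 1, applied to the range of $Q_T$, the right side is nonpositive with probability at most $\{8(2pq)^{-5}\}^{i+j}$. At most $p^h$ sets have $i+j=h$. Summing over $h\ge1$ and over columns gives $\Pr\{\tilde S\ne\operatorname{supp}(A)\}\le(pq)^{-4}/2$.

*Rank.* Let $Z_k$ be the supremum of $z(XB-XA)$ over matrices $B$ of rank at most $k$ supported in $\operatorname{supp}(A)$. After a choice of $k$ spanning columns, such matrices lie in the image of a quadratic map in at most $k(s+q)$ variables. They also lie in a linear space of dimension at most $qs$. As $\binom qk\le2^q$, Lemma 1 gives, for $k\ge1$,
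$$\mathbb E\exp(Z_k^2/16)\le4\min\{4^{k(s+q)},2^{qs}\}.\tag{A.8}$$

Let $\mathcal E$ be the event that $\tilde S=\operatorname{supp}(A)$ and $\sigma^2Z_k^2\le\lambda k(s+q)+\lambda_0$ for all $k\ge1$. By Markov's inequality,
$$\Pr(\mathcal E^c)\le\tfrac12(pq)^{-4}+4(2pq)^{-10}\sum_{k\ge1}(4e^{-10})^{k(s+q)}\le(pq)^{-4}.$$
On $\mathcal E$ we have $\mathrm{RSS}(r)\le\|E\|^2$ and $\mathrm{RSS}(l)\ge\|E\|^2-\omega_l$ for $l>r$. Hence $\tilde r\le r$. For $k<r$, the distance $d=\|X\{\tilde A(k)-A\}\|$ is at least $\nu_r\ge3\sqrt{\omega_r}$. Therefore
$$\mathrm{RSS}(k)-\mathrm{RSS}(r)\ge d^2-2d\sqrt{\omega_r}>\omega_r,$$
and so $\tilde r=r$.

*Error.* On $\mathcal E$, the inequality $\mathrm{RSS}(r)\le\|E\|^2$ gives $\|X(\tilde A-A)\|^2\le4\sigma^2Z_r^2$. By (A.8), $\mathbb E\exp(Z_r^2/16)\le e^{3\Psi_0}$. Markov's inequality and Condition 2 give the stated error bound. Jensen's inequality gives $\mathbb EZ_r^2\le48\Psi_0$.

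*Basis.* Let the rows of $V\in\mathbb R^{r\times q}$ be an orthonormal basis of the row space of $A$. For $|\mathcal D|=r$, the matrix $A_{\mathcal D}$ has rank $r$ exactly when $\det V_{\mathcal D}\ne0$. On $\mathcal E$, let $c_1,\dots,c_r\in[0,1]$ be the singular values of $V\tilde V^\top$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\sum_{\mathcal D:\det V_{\mathcal D}\ne0}\det(\tilde V_{\mathcal D})^2\ge\det(V\tilde V^\top)^2=\prod_ic_i^2\ge1-\sum_i(1-c_i^2).$$
On the other hand,
$$\nu_r^2\sum_i(1-c_i^2)\le\|XA(I-\tilde V^\top\tilde V)\|^2\le\|X(\tilde A-A)\|^2\le4\sigma^2Z_r^2.$$
On $\mathcal E$, step (4) thus fails with conditional probability at most $4\sigma^2Z_r^2/\nu_r^2$. Taking expectations and adding $\Pr(\mathcal E^c)$ completes the proof. □
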